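\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Model-Free Reinforcement Learning with Gaussian Process Values:\\ $\tilde O(\sqrt T)$ Regret for Arbitrary Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Chen and Wang (2018) state a Bayesian regret bound of $\tilde O(\sqrt{HT})$ for $T$ steps in episodes of length $H$, when transitions are deterministic and optimal values follow a Gaussian process. For the squared exponential kernel in any fixed dimension, we give a model-free algorithm with Bayesian regret $\tilde O(\sqrt T)$. The bound has no further dependence on $H$, holds for arbitrary stochastic transitions, and is optimal up to logarithmic factors. It needs no Bellman completeness. The result is statistical: the algorithm is not computationally efficient.
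\end{abstract}

\section{Introduction}

A Gaussian process (GP) prior on the optimal value function says that values are smooth, without saying anything about the dynamics. \citet{fan18} proposed to explore by posterior sampling under this hypothesis. Their main result (their Theorem 2) states a Bayesian regret of $\tilde O(\sqrt{HT})$ for deterministic transitions. They give no regret bound for stochastic transitions, and regard further assumptions on the transition law as necessary for one.

The hypothesis is hard to use because it constrains only the optimal function $Q^*$. The Bellman backup of any other function may be discontinuous, and the posterior of $Q^*$ is in general not Gaussian. Truncating the GP to $d$ basis functions gives a problem with linear $Q^*$, but such problems can require a number of samples exponential in $\min(d,H)$, even with deterministic transitions \citep{weisz21}.

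How much regret does the hypothesis alone force? For the squared exponential kernel, which is the one \citet{fan18} use, we show that the answer is $\sqrt T$ up to logarithms. Our agent draws a candidate value function and acts greedily for an \emph{envelope} lying above it. On every transition, the temporal difference (TD) error of the envelope is at most a signed average of the candidates' TD errors. The coefficients are polylogarithmic and are fixed before the transition is seen. Errors therefore add up over time and are never amplified from one stage to the next.

Our contributions are the following.
\begin{itemize}
\item We construct such an envelope for any distribution on polynomials in a fixed number of variables (Theorem~\ref{thm:env}).
\item We prove Bayesian regret $\tilde O(\sqrt T)$ (Theorem~\ref{thm:main}). This removes both the factor $\sqrt H$ and the restriction to deterministic transitions.
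\item We derive it from a worst-case bound for approximately polynomial $Q^*$, which is polynomial in the degree (Theorem~\ref{thm:poly}).
\item We show that order $\sqrt T$ is necessary for every $H$ (Theorem~\ref{thm:low}).
\end{itemize}
These guarantees are for a new algorithm. We make no claim about the GPPSTD algorithm of \citet{fan18}.

\section{Related Work}

GP models of values go back to GPTD \citep{engel05}, and regret bounds for posterior sampling in MDPs to \citet{osband13}. Later GP analyses put the prior on the model \citep{chowdhury19,fan21}. \citet{flynn26} obtain $\tilde O(H\sqrt{\gamma_TT})$ for GP dynamics with additive Gaussian noise, where $\gamma_T$ is the information gain. \citet{bayrooti25} state a bound of $\tilde O(\sqrt{\gamma_TT})$, which is our rate for the squared exponential kernel. They assume that the rewards and a deterministic transition map are jointly a GP, and that the value functions have bounded first and second derivatives. These hypotheses are not comparable with ours, under which neither rewards nor transitions need be continuous.

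Kernel methods without a prior usually assume that Bellman backups or transition densities are smooth \citep{yang20,maran24,hu26}. The model-free posterior sampling of \citet{dann21} also needs completeness. Discretized Q-learning works with Lipschitz $Q^*$, but its regret exponent is $(m+1)/(m+2)$ in dimension $m$ \citep{sinclair19}.

Realizability of $Q^*$ suffices when transitions and rewards are both deterministic \citep{wen13}, and \citet{huang21} treat polynomial classes in that case. \citet{ke26} study deterministic dynamics when the value of every policy is linear. With noise, linear $Q^*$ alone is exponentially hard \citep{weisz21,wang21}. We know of no published bound of order $\sqrt T$ for stochastic transitions under a GP or polynomial hypothesis on $Q^*$ alone.

We borrow several tools. The bonus for a high initial value comes from Feel-Good Thompson sampling \citep{zhang22,dann21}. Our trimming step is a form of outlier removal \citep{dunagan04}, and we translate a random perturbation as in follow-the-perturbed-leader \citep{kalai05}. The appendix uses the cell decomposition of \citet{kurdyka92}, subdivision in the manner of \citet{yomdin87} and \citet{gromov87}, and the composition rule of \citet{hartman59}.

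\section{Theoretical Analysis}

We first construct envelopes, then bound the Bayesian regret, and finally prove a lower bound. Throughout, $\|\cdot\|$ is the Euclidean norm, and $C(\cdot)$ is a constant that depends only on its arguments and may change between occurrences.

\subsection{Envelopes of a distribution over values}

Fix integers $m\ge1$, $n\ge2$ and $T\ge3$, and put $d=\binom{n+m}{m}$. Let $\mathcal P$ be the set of polynomials of degree at most $n$ that are bounded by $1$ in absolute value on $[0,1]^m$. Let $\F\subset\mathcal P$ be a $1/T$-net in the supremum norm, with $|\F|\le(3T)^d$. Let $Z\subset[0,1]^m$ be the grid of spacing $1/(2mn^2T)$. By Markov's inequality for polynomials, rounding an input to $Z$ changes any $f\in\mathcal P$ by at most $1/T$.

Put $Z^+=Z\cup\{\bot\}$, where $\bot$ marks the end of an episode and every polynomial has value $0$ there. For $v:Z^+\to\R$ and nonempty $A\subset Z^+$, write $v[A]=\max_Av$. A \emph{transition} is a triple $(z,r,A)$ with $z\in Z$ and $r\in\R$, and its TD error is
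\[
\TD(v)=v(z)-r-v[A].
\]
This is a concave function of $v$. Moreover,
\begin{equation}\label{eq:touch}
\TD(u)\le\TD(v)\quad\text{whenever $u-v$ attains its minimum over $Z^+$ at $z$,}
\end{equation}
since then $u[A]\ge v[A]+u(z)-v(z)$.

\begin{theorem}\label{thm:env}
There is $1\le\Gamma\le(n\log T)^{C(m)}$ with the following property. For every distribution $\rho$ on $\F$, there are $u:Z^+\to[-\Gamma,\Gamma]$ with $u(\bot)=0$, and $\lambda_z:\F\to[-\Gamma,\Gamma]$ for $z\in Z$, such that
\begin{enumerate}
\item[(a)] $\rho\{f:f\le u\text{ on }Z\}\ge1/4$;
\item[(b)] $\TD(u)\le\E_{f\sim\rho}[\lambda_z(f)\TD(f)]+1/T$ for every transition $(z,r,A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The geometry of polynomials enters through one lemma, proved in Appendix~\ref{app}. Its bound does not involve the number of points or the offset $w$.

\begin{lemma}[Perturbed maximizers]\label{lem:cap}
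Let $\Delta\ge2$ and $\epsilon=1/(6\Delta)$. Let $\phi:[0,1]^m\to\R^d$ be a polynomial map with everywhere injective differential, such that $d$, $\deg\phi$ and $\max\|\phi\|$ are at most $\Delta$. Let $Z\subset[0,1]^m$ be finite, with $\|\phi(z)-\phi(z')\|\ge e^{-\Delta}$ for distinct $z,z'\in Z$. Fix any $w:Z\to\R$. Let $p_\theta(z)$ be the probability that $z$ maximizes $\ip{\theta+g}{\phi}-w$ over $Z$, for $g$ uniform in $\{\|g\|\le\epsilon\}$. Then
\[
\sum_{z\in Z}\ \sup_{\|\theta\|\le\Delta}p_\theta(z)\le\Gamma_0:=\Delta^{C(m)}.
\]
\end{lemma}

\emph{Step 1: trimming and whitening.} Identify a polynomial with its coefficients in the tensor Legendre basis $\psi=(\psi_1,\dots,\psi_d)$, orthonormal in $L^2([0,1]^m)$. Then $\|f\|\le1$ on $\F$, and $1\le\max\|\psi\|\le\sqrt d\,(2n+1)^{m/2}$. Put $\delta=1/(2T\max\|\psi\|)$ and $\Lambda=2d\log(2/\delta^2)$. For a nonempty subset $\Theta$ of the support of $\rho$, let $\bar f=\E_\rho[f\mid\Theta]$ and
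\[
\Sigma=\delta^2\mathrm{Id}+\sum_{f\in\Theta}\rho(f)(f-\bar f)(f-\bar f)^\top,\qquad\theta_f=\Sigma^{-1/2}(f-\bar f).
\]
Choose $\Theta$ to minimize $\log\det\Sigma-\Lambda\rho(\Theta)$. Since $\delta^2\mathrm{Id}\preceq\Sigma\preceq2\,\mathrm{Id}$, the first term varies by at most $\Lambda/2$. Comparison with the full support gives $\rho(\Theta)\ge1/2$.

If $|\Theta|>1$, deleting $f$ produces a matrix that is at most $\Sigma-\rho(f)(f-\bar f)(f-\bar f)^\top$. This lowers $\log\det\Sigma$ by at least $\rho(f)\|\theta_f\|^2$, so minimality gives $\|\theta_f\|^2\le\Lambda$ on $\Theta$. The same bound is trivial if $|\Theta|=1$.

Set $\phi=\Sigma^{1/2}\psi$ and $\phi(\bot)=0$, so that $f=\bar f+\ip{\theta_f}{\phi}$. Each coordinate function has $L^2$ norm at most $1$, so $\|\phi(x)-\phi(x')\|\ge\delta\max_i|x_i-x_i'|$. Hence Lemma~\ref{lem:cap} applies with $\Delta=(n\log T)^{C(m)}$, which we take to exceed $\sqrt\Lambda$. Write $\rho'=\rho(\cdot\mid\Theta)$, and note that $\E_{\rho'}\theta_f=0$.

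\emph{Step 2: making every point popular.} For $w:Z^+\to\R$ and $z\in Z^+$, define
\[
E_z=\{f\in\Theta:\ z\text{ maximizes }\ip{\theta_f+g}{\phi}-w\text{ over }Z^+\text{ for some }\|g\|\le\epsilon\}.
\]
Let $\beta=\epsilon/(2\Delta)$. Call $z\in Z$ \emph{popular} if $\rho'(E_z)\ge\beta/\Gamma_0$, and call $\bot$ popular if $\rho'(E_\bot)\ge1-\beta$. Every $f\in\Theta$ satisfies $1\le\mathbf 1_{E_\bot}(f)+\sum_{z\in Z}\mathbf 1_{E_z}(f)p_{\theta_f}(z)$. Averaging and applying Lemma~\ref{lem:cap} gives
\[
1\le\rho'(E_\bot)+\Gamma_0\max_{z\in Z}\rho'(E_z).
\]
So every $w$ has a popular point.

Now let $w=-N\pi$, where $\pi$ ranges over the probability simplex on $Z^+$ and $N>4\Delta^2|Z^+|$. If $\pi(z)=0$, then $z$ is always beaten by a point of mass at least $1/|Z^+|$, so $E_z$ is empty. Thus every $\pi$ has a popular point in its support. The set of $\pi$ for which a given $z$ is popular is closed, because $\Theta$ is finite and $g$ ranges over a compact set. By the Knaster--Kuratowski--Mazurkiewicz lemma, these closed sets have a common point. Fix a $w$ for which all points are popular, and add a constant so that $w(\bot)=0$.

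\emph{Step 3: the envelope.} For $f\in E_\bot$ we have $w\ge\ip{\theta_f}{\phi}-\epsilon\|\phi\|$ everywhere. The mean of $\theta_f$ on $E_\bot$ has norm at most $\beta\Delta/(1-\beta)\le\epsilon$, so averaging gives $w\ge-2\epsilon\|\phi\|$. Define
\[
w'=w+2\epsilon\|\phi\|,\qquad u=\bar f+2w'.
\]
For $f\in E_\bot$ we get $w'\ge\max\{0,\ip{\theta_f}{\phi}\}$, and hence $u\ge f$. As $\rho(E_\bot)\ge(1-\beta)/2\ge1/4$, this proves (a).

\emph{Step 4: its TD error.} Fix $z\in Z$ and $f\in E_z$, with witness $g$. Put $g'=g+2\epsilon\phi(z)/\|\phi(z)\|$, so $\|g'\|\le3\epsilon$. Then $w'-\ip{\theta_f+g'}{\phi}$ is a sum of two functions that are both minimized at $z$. Comparing its values at $z$ and $\bot$ gives $w'(z)\le2\Delta^2$, and so $|u|\le1+4\Delta^2$. Set
\[
v=\bar f+2\ip{\theta_f+g'}{\phi},\qquad\tilde v=\bar f-2\ip{g'}{\phi}.
\]
Then $u-v$ is minimized at $z$, and $f=(v+\tilde v)/2$. By \eqref{eq:touch} and concavity,
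\begin{equation}\label{eq:extra}
\TD(u)\le\TD(v)\le2\TD(f)-\TD(\tilde v).
\end{equation}
Expanding $\Sigma^{1/2}g'=\Sigma\,\Sigma^{-1/2}g'$ and using $\E_{\rho'}\theta_f=0$, we find that $\tilde v$ has coefficient vector
\[
\sum_{f'\in\Theta}\rho(f')\,\omega_f(f')\,f'-2\delta^2\Sigma^{-1/2}g',\qquad\omega_f(f')=\frac1{\rho(\Theta)}-2\ip{\theta_{f'}}{g'}.
\]
Extend $\omega_f$ by zero outside $\Theta$. Since $6\epsilon\Delta=1$, we have $0\le\omega_f\le3$, and $\E_\rho\omega_f=1$. The sum is therefore a convex combination. The remaining term has norm at most $\delta$, so as a function it is bounded by $1/(2T)$. Concavity gives $\TD(\tilde v)\ge\E_{f'\sim\rho}[\omega_f(f')\TD(f')]-1/T$.

Insert this in \eqref{eq:extra} and average over $f\sim\rho(\cdot\mid E_z)$. This proves (b) with
\[
\lambda_z=\frac{2\cdot\mathbf 1_{E_z}}{\rho(E_z)}-\E_{f\sim\rho}[\omega_f\mid E_z],
\]
which does not depend on $(r,A)$ and satisfies $|\lambda_z|\le4\Gamma_0/\beta+3$.
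\end{proof}

\subsection{BayesRegret under the GP hypothesis}

The agent plays $K$ episodes of length $H$ in an unknown MDP, and $T=KH\ge3$. The state and action spaces, mean rewards and transition kernels are arbitrary, subject to the usual measurability conditions, and may depend on the stage $h$. Given the past and the current action, a reward is $\sigma$-sub-Gaussian about its mean. Initial states may depend arbitrarily on earlier episodes. With $V^*_{H+1}=0$, the optimal values are
\[
Q^*_h(s,a)=\E[r+V^*_{h+1}(s')\mid h,s,a],\qquad V^*_h(s)=\sup_aQ^*_h(s,a).
\]
We define
\[
\mathrm{Regret}(T)=\sum_{k=1}^KV_1^*(s_{k,1})-\sum_{t=1}^Tr_t,
\]
and $\mathrm{BayesRegret}(T)$ is its expectation when the MDP is drawn from the prior. This is the regret of \citet{fan18} with discount $1$, the case in which their value function and their episode return agree. In a fixed MDP, the expected regret equals the expected sum of the gaps $V_h^*(s_t)-Q_h^*(s_t,a_t)$.

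The agent knows an input map $x_h(s,a)\in[0,1]^m$, for example $(s,a)$ or $(s,a,h/H)$. As in GPPSTD, a single GP describes the state--action values.

\medskip\noindent\textbf{GP hypothesis.} Under the prior, $Q_h^*(s,a)=f^*(x_h(s,a))$ for all $h,s,a$, where $f^*$ is a centered GP on $[0,1]^m$ with continuous paths and kernel $c\exp(-\frac12\sum_i(x_i-x_i')^2/l_i^2)$.
\medskip

Only the marginal law of $f^*$ is specified. The transitions may depend on $f^*$ in any way.

\begin{theorem}\label{thm:main}
There is a model-free algorithm, depending only on $T,H,c,l,\sigma$ and the input map, such that every prior satisfying the GP hypothesis has
\[
\mathrm{BayesRegret}(T)\le C(m,l)\,(\sqrt c+\sigma)\,(\log T)^{C(m)}\sqrt T.
\]
\end{theorem}

We deduce this from a bound for individual MDPs, proved in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:poly}
Consider any MDP with $|Q_h^*|\le1$ and $\sigma\le1$. Suppose that some $f\in\mathcal P$ satisfies $|Q_h^*(s,a)-f(x_h(s,a))|\le\zeta$ for all $h,s,a$. Then Algorithm~\ref{alg}, which does not know $\zeta$, has
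\[
\E\,\mathrm{Regret}(T)\le(n\log T)^{C(m)}\big(\sqrt T+\zeta T\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\sqrt c+\sigma=1$. Comparing covariances shows that $f^*$ has the law of
\begin{equation}\label{eq:series}
\sqrt c\;e^{-\sum_ix_i^2/(2l_i^2)}\sum_{\mathbf j\in\mathbb N^m}N_{\mathbf j}\,\frac{(x/l)^{\mathbf j}}{\sqrt{\mathbf j!}},
\end{equation}
with independent standard normal $N_{\mathbf j}$. So $f^*$ is almost surely entire. Let $Y$ be its maximum modulus on the complex polydisc $\{|x_i|\le2\}$. The maximum modulus of \eqref{eq:series} is at most $\sum a_{\mathbf j}|N_{\mathbf j}|$, for constants $a_{\mathbf j}\ge0$ with $\sum a_{\mathbf j}\le C(m,l)$. By Jensen's inequality, $\E e^{Y^2/C(m,l)}\le2$. Choose $b=C(m,l)\sqrt{\log T}\ge1$ with $\mathbb P(Y>b)\le T^{-2}$.

By Cauchy's estimates, the Taylor polynomial of degree $n$ approximates $f^*$ on $[0,1]^m$ within $Y\sum_{|\mathbf j|>n}2^{-|\mathbf j|}$. This is at most $Y/T$ for $n=\lceil C(m)\log T\rceil$. Run Algorithm~\ref{alg} with this $n$, on rewards divided by $2b$, and condition on the MDP.

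If $Y\le b$, Theorem~\ref{thm:poly} applies with $\zeta=1/T$, and the expected regret is at most $b(\log T)^{C(m)}\sqrt T$. If $Y>b$, every gap is at most $2Y$. This event contributes at most $2T\,(\E Y^2\cdot\mathbb P(Y>b))^{1/2}\le C(m,l)$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:low}
Let $c=\sigma=1$ and $a^2=\min\{1,2-2e^{-1/(2l_1^2)}\}$. For all $H$ and $K$, there are an input map and a prior satisfying the GP hypothesis, with one state and two actions, under which every algorithm has $\mathrm{BayesRegret}(T)\ge a\sqrt T/13$.
\end{theorem}

\begin{proof}
Choose inputs $x^0,x^1$ on the first axis so that $X=f^*(x^1)-f^*(x^0)$ has variance $a^2/T$. Give action $i$ the mean reward $f^*(x^i)$ at stage $H$, and $f^*(x^i)-\max_jf^*(x^j)$ at earlier stages. Add standard normal noise. Then action $i$ has optimal value $f^*(x^i)$ at every stage.

Condition on $|X|$ and on $f^*(x^0)+f^*(x^1)$, which is independent of $X$. The sign of $X$ is uniform, and flipping it changes each mean reward by $|X|$. The two laws of the history therefore have relative entropy at most $TX^2/2$. If $|X|\le T^{-1/2}$, their total variation distance is at most $1/2$ by Pinsker's inequality, so each action is wrong with probability at least $1/4$. Hence, for a standard normal $N$,
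\[
\mathrm{BayesRegret}(T)\ge\frac T4\,\E\big[|X|;\,|X|\le T^{-1/2}\big]\ge\frac{a\sqrt T}4\,\E\big[|N|;\,|N|\le1\big]\ge\frac{a\sqrt T}{13}.\qedhere
\]
\end{proof}

Some dependence on $m$ is also necessary. Take $H=c=l_i=1$, and let the actions be the $m$ standard basis vectors. Their values have pairwise correlation $1/e$, so the first round alone has Bayesian regret of order $\sqrt{\log m}$. A bound that involves the kernel only through its variance, like the explicit one that ends the proof in \citet{fan18}, therefore cannot hold in all dimensions. Our argument does not use that proof.

\section{Envelopes for Posterior Sampling}\label{sec:alg}

\subsection{The algorithm}

The agent keeps exponential weights $\rho_t$ on $\F$, which play the role of a posterior. Round all inputs to $Z$. Let $A_t\subset Z$ be the set of inputs of the actions available at time $t$, and let $z_t$ be the chosen input. Put $A_t'=A_{t+1}$, except that $A_t'=\{\bot\}$ at the last step of an episode. Let $\iota_t$ be $1$ at the first step of an episode and $0$ otherwise.

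Set $B=4+2\sqrt{\log T}$, and let $\tilde r_t$ be $r_t$ clipped to $[-(B-2),B-2]$. Write $\TD_t$ for the TD error of $(z_t,\tilde r_t,A_t')$. Then $|\TD_t(f)|\le B$ on $\F$.

A distribution $\rho$ on $\F$ is split into \emph{layers} as follows. Start with $R_1=\F$. While $\mu_j:=\rho(R_j)\ge T^{-1/2}$, apply Theorem~\ref{thm:env} to $\rho(\cdot\mid R_j)$ to get $u^j$ and $\lambda^j$. Layer $j$ is $\{f\in R_j:f\le u^j\}$, and $R_{j+1}$ is the rest of $R_j$. Since $\mu_{j+1}\le\frac34\mu_j$, there are at most $J=3\log T$ layers. The functions left at the end have mass below $T^{-1/2}$, and we add them to layer $1$.

\begin{algorithm}[ht]
\caption{Envelope sampling with temporal differences}\label{alg}
\begin{algorithmic}
\STATE Let $\rho_1$ be uniform on $\F$, $\eta=1/(20\Gamma B\sqrt T)$ and $t=1$.
\WHILE{$t\le T$}
\STATE Freeze $\rho=\rho_t$ and form its layers. Draw a function from $\rho$, and let $j$ be its layer.
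\FOR{$T_j=\lceil\mu_j\sqrt T\rceil$ steps, or until the episode ends if that is sooner}
\STATE Take an action whose input $z_t$ maximizes $u^j$ over $A_t$. Observe the reward and next state.
\STATE Set $L_t(f)=\dfrac{\rho(f\mid R_j)}{\rho_t(f)}\,\lambda^j_{z_t}(f)\,\TD_t(f)-\iota_t\,f[A_t]$.
\STATE Set $\rho_{t+1}(f)\propto\rho_t(f)e^{-\eta L_t(f)}$ and increase $t$ by one.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:poly}}

Call one pass of the outer loop a \emph{segment}. Write $u_t$ and $\mu_{(t)}$ for the $u^j$ and $\mu_j$ in use at time $t$.

\emph{The weights are stable within a segment.} We claim that $\rho_t\ge\rho/2$ throughout. As long as this holds, $|L_t|\le3\Gamma B/\mu_j$, so one step changes $\log\rho_t(f)$ by at most $6\eta\Gamma B/\mu_j$. There are at most $2\mu_j\sqrt T$ steps, so the total change is at most $0.6<\log2$. The claim follows by induction. Consequently $\eta|L_t|\le1$, and
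\begin{equation}\label{eq:second}
\E_{\rho_t}L_t^2\le2\Gamma^2B^2\sum_f\frac{\rho(f\mid R_j)^2}{\rho_t(f)}+2\le\frac{6\Gamma^2B^2}{\mu_{(t)}}.
\end{equation}

\emph{Small layers are rarely used.} Let $S=\sum_t1/\mu_{(t)}$. Condition on the start of a segment with $h$ steps left in its episode. Layer $j$ is chosen with probability $p_j\le\mu_j$, and $p_1\ge1/4$. The expected contribution of the segment to $S$ is
\[
\sum_jp_j\min(h,T_j)/\mu_j\le J\min(h,T_1),
\]
while its expected length is at least $\frac14\min(h,T_1)$. Summing over segments gives $\E S\le4JT$. A segment that ends before its episode does contributes $T_j/\mu_j\ge\sqrt T$ to $S$. The expected number of such segments is therefore at most $4J\sqrt T$.

\emph{The losses control the rewards.} Since $u_t(z_t)=u_t[A_t]$ and $u_t(\bot)=0$, the errors $\TD_t(u_t)$ telescope within an episode. Each change of envelope costs at most $2\Gamma$. Hence
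\[
\E\sum_t\tilde r_t\ge\E\sum_t\big(\iota_tu_t[A_t]-\TD_t(u_t)\big)-8\Gamma J\sqrt T.
\]
When $\iota_t=1$, a function is drawn from $\rho_t$ independently of $A_t$, given the past. It lies below $u_t$ except with probability at most $T^{-1/2}$. So the conditional mean of $u_t[A_t]$ is at least $\E_{\rho_t}f[A_t]-2\Gamma/\sqrt T$. By Theorem~\ref{thm:env}(b), $\TD_t(u_t)-1/T$ is at most the $\rho_t$-mean of the first term of $L_t$. Therefore
\begin{equation}\label{eq:reward}
\E\sum_t\tilde r_t\ge-\E\sum_t\E_{\rho_t}L_t-11\Gamma J\sqrt T.
\end{equation}

\emph{The correct candidate has small loss.} Put $\zeta'=\zeta+2/T$. Some $f^\circ\in\F$, evaluated at rounded inputs, is within $\zeta'$ of $Q^*$. Then $f^\circ[A_t]$ is within $\zeta'$ of the optimal value of the current state. Mean rewards lie in $[-2,2]$, so clipping changes a mean by at most $\int_{2\sqrt{\log T}}^\infty2e^{-y^2/2}\,dy\le T^{-2}$.

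By the Bellman equation, the mean of $\TD_t(f^\circ)$ given the past and the action is at most $3\zeta'$ in absolute value. Its coefficient in $L_t$ is already determined at that moment, and has size at most $2\Gamma/\mu_{(t)}$. Thus
\begin{equation}\label{eq:truth}
\E\sum_tL_t(f^\circ)\le24\Gamma JT\zeta'+K\zeta'-\E\sum_kV_1^*(s_{k,1}).
\end{equation}

\emph{Conclusion.} Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have
\[
\log\frac{\rho_{t+1}(f^\circ)}{\rho_t(f^\circ)}\ge-\eta L_t(f^\circ)+\eta\,\E_{\rho_t}L_t-\eta^2\,\E_{\rho_t}L_t^2 .
\]
Summing and using \eqref{eq:second} gives the usual exponential weights bound,
\[
\sum_t\E_{\rho_t}L_t\le\sum_tL_t(f^\circ)+\frac{\log|\F|}\eta+6\eta\Gamma^2B^2S.
\]
Combine this with \eqref{eq:reward}, \eqref{eq:truth} and $\E S\le4JT$, and undo the clipping. We obtain
\[
\E\,\mathrm{Regret}(T)=O\big(\Gamma B\,(\log|\F|+J)\sqrt T+\Gamma J\zeta T\big),
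\]
with an absolute implied constant. Each of $\Gamma$, $B$, $J$ and $\log|\F|$ is at most $(n\log T)^{C(m)}$. \hfill$\square$

\section{Other Models of the Values}

Theorem~\ref{thm:poly} uses no prior. A function in the reproducing kernel Hilbert space of the squared exponential kernel has the form \eqref{eq:series}, with $\sum N_{\mathbf j}^2$ equal to its squared norm. So the $\tilde O(\sqrt T)$ bound also holds in the worst case over a ball of that space.

If $f^*$ only has bounded $C^\nu$ norm, Jackson's theorem gives $\zeta=O(n^{-\nu})$. Taking $n=\lceil T^{1/(2\nu)}\rceil$ yields regret $\tilde O(T^{1/2+C(m)/\nu})$, again with no factor of $H$. This is useful only for large $\nu$, and we do not claim optimal rates for Mat\'ern kernels.

\section{Conclusions}

In fixed dimension, a squared exponential GP prior on $Q^*$ suffices for Bayesian regret $\tilde O(\sqrt T)$, whatever the transitions and the episode length. No smaller power of $T$ holds uniformly over such problems. The result has two practical limitations. The exponent $C(m)$ comes from repeated cell decompositions and grows quickly with $m$. The algorithm stores quasi-polynomially many weights and solves fixed-point problems. Whether an efficient method can reach the same bound remains open.

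\appendix
\section{Proof of Lemma~\ref{lem:cap}}\label{app}

We cut the cube into polynomially many pieces. On each piece, $\ip\theta\phi$ is determined by $m$ linear functions of $\theta$, up to a difference of convex functions with small slopes. Such an error is absorbed by translating the perturbation $g$.

\subsection{Preliminaries}

Here \emph{polynomial size} means at most $\Delta^{C(m)}$. A semialgebraic set has \emph{complexity} at most $\Delta$ if it is a Boolean combination of sign conditions on at most $\Delta$ real polynomials of degree at most $\Delta$. The size of the coefficients plays no role. The complexity of a map is that of its graph. We call a set or map \emph{tame} if its complexity is of polynomial size.

We use two standard facts, always in at most $C(m)$ variables \citep[Chapters 5, 11 and 14]{bpr06}. First, projections of tame sets are tame, and hence so are closures, interiors and compositions. Second, polynomially many tame sets admit an adapted cylindrical decomposition into polynomially many tame cells. Each cell is the graph of a continuous function over a cell in one variable fewer, or a region between consecutive graphs.

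A tame function $h$ on an open set is analytic off a closed, nowhere dense, tame set. There its derivatives of polynomial order in a fixed direction $\xi$ are tame. To see this, note that the graph lies in $\{P(x,y)=0\}$ for a square-free $P\ne0$ whose degree is of polynomial size. Remove the closure of the discontinuities of $h$ and the zeros of the resultant of $P$ and $P_y$. Implicit differentiation then gives $\partial_\xi^jh=P_j(x,h)/P_y(x,h)^{2j-1}$ with $\deg P_j\le2j\deg P$.

A function on a Euclidean space is \emph{$L$-DC} if it is the difference of two convex $L$-Lipschitz functions. We need three properties.
\begin{enumerate}
\item[(D1)] If $F:\R^2\to\R$ is $L'$-DC and $G_1,G_2$ are $L$-DC, then $F(G_1,G_2)$ is $4LL'$-DC.

Write $G_i=\Phi_i-\Phi_i'$ and $F=F_1-F_2$. Each $F_j(G_1,G_2)+L'\sum_i(\Phi_i+\Phi_i')$ is a supremum of functions $a_0+\sum_i[(L'+a_i)\Phi_i+(L'-a_i)\Phi_i']$ with $|a_1|,|a_2|\le L'$. These are convex and $4LL'$-Lipschitz.

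\item[(D2)] A function on $[0,1]\times[-1,1]$ whose first and second derivatives are bounded by $L$ extends to an $O(L)$-DC function.

Add and subtract $L\|\cdot\|^2$, and extend each convex part by the supremum of its tangent planes.

\item[(D3)] A function $v$ with $|v|\le a$ on a finite $s$-separated subset of $\{\|y\|\le\Delta\}$ extends to a $(4a\Delta/s^2)$-DC function.

Take $\max_p\{v(p)+2as^{-2}(2\ip py-\|p\|^2)\}$ over the points $p$ of the set, and subtract the same expression with $v=0$. When $y$ is in the set, both maxima are attained at $p=y$.
\end{enumerate}

\subsection{Decomposition into bands}

A \emph{band} in the direction of a unit vector $\xi$ is a set $\{x+y\xi:x\in D,\ \alpha(x)<y<\bar\alpha(x)\}$. Here $D\subset\xi^\perp$ is open, and $\alpha<\bar\alpha$ are $C^1$ with gradients bounded by $C(m)$. The next lemma is the construction of \citet{kurdyka92}. We repeat it in order to count the pieces.

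\begin{lemma}\label{lem:band}
There is a finite set $\Xi$ of directions, depending only on $m$, such that every bounded, open, tame $\Omega\subset\R^m$ contains a dense union of polynomially many tame bands with directions in $\Xi$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$, depending only on $m$, so that no $2m$ zones $\{\xi:|\ip\xi{\nu_i}|<3\kappa\}$ with unit $\nu_i$ cover the unit sphere. Let $\Xi$ be a $\kappa$-net of the sphere. Call a semialgebraic $C^1$ hypersurface \emph{flat} if its unit normals lie, up to sign, within $\kappa$ of one unit vector.

First, $\Omega$ contains a dense union of polynomially many open tame cells $W$, each with boundary contained in $2m$ flat hypersurfaces. We use induction on the dimension, with $\kappa$ fixed. In dimension one, take intervals. In general, take an open cell of a cylindrical decomposition of $\Omega$, lying between two graphs. Up to a nowhere dense set, split its base into $C(m)$ open tame sets over which both graphs are flat. Apply the induction hypothesis to these sets to get cells $W'$, and let $W$ be the part of the cell above $W'$. Its boundary lies in the two graphs and $\partial W'\times\R$, as required.

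Next fix $W$, and let $\nu_1,\dots,\nu_{2m}$ be the unit vectors of its flat hypersurfaces. Pick $\xi\in\Xi$ with $|\ip\xi{\nu_i}|\ge2\kappa$ for all $i$. Take a cylindrical decomposition adapted to $W$ with last axis $\xi$. Over each open base cell, merge adjacent cells of $W$ into maximal regions $\alpha<y<\bar\alpha$. The graphs of $\alpha$ and $\bar\alpha$ lie in $\partial W$. Remove a nowhere dense tame set from the base so that both are $C^1$.

Near each point of a dense set, each graph lies in a single flat hypersurface. Its unit normal there has $\xi$-component at least $\kappa$ in absolute value, so the gradient is at most $1/\kappa$. By continuity this bound holds on the whole remaining base.
\end{proof}

\subsection{Piecewise approximation by differences of convex functions}

\begin{lemma}\label{lem:dc}
Let $\Omega\subset\R^m$ be open, with diameter at most $e^\Delta$. Consider at most $\Delta$ functions $h\in C^1(\Omega)$ with $\|\nabla h\|\le1$. Suppose that $\Omega$ and these functions have complexity at most $\Delta$. Then $\Omega$ is covered by polynomially many sets, on each of which every $h$ is within $e^{-\Delta}$ of a $\Delta^{C(m)}$-DC function.
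\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. By continuity it suffices to cover a dense subset. Let $\varepsilon=e^{-\Delta}/2$ and $q=\lceil4\Delta\rceil$. Remove a closed, nowhere dense, tame set so that every $h$ is analytic and every $\partial_\xi^{q+2}h$, $\xi\in\Xi$, has locally constant sign (possibly zero). By Lemma~\ref{lem:band} it suffices to treat one band, with coordinates $(x,y)$. On each of its fibers, $\partial_y^{q+1}h$ is monotone. By symmetry we treat only the lower half, where $s:=y-\alpha(x)\le(\bar\alpha(x)-\alpha(x))/2$.

Where $s\le\varepsilon$, the function $h$ is within $\varepsilon$ of $h(x,\alpha+\min\{\varepsilon,(\bar\alpha-\alpha)/2\})$. This is a tame function of $x$, with gradient at most $C(m)$ off a nowhere dense tame set. After division by $C(m)$, the induction hypothesis applies with a suitable power of $\Delta$ in place of $\Delta$. It covers these points.

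Cover the remaining range $s\in[\varepsilon,e^\Delta]$ by $O(\Delta)$ intervals $[r,r+\varrho]$ with $\varrho=r/24$ and $r\le e^\Delta$. Fix one of them. The points in question lie over the open set $D'=\{\bar\alpha-\alpha>7r/4\}$. Over $D'$, every point with $s\in[r,r+\varrho]$ is more than $r/2$ from both ends of its fiber.

At such a point, monotonicity shows that $|\partial_y^{q+1}h|$ is at least as large throughout an adjacent interval of length $r/2$. On that interval take the $q$th finite difference of $\partial_yh$ with step $r/(2q)$. It is at most $2^q$ in absolute value, and it equals $(r/(2q))^q\,\partial_y^{q+1}h$ at some intermediate point. Hence
\[
|\partial_y^{q+1}h|\le(4q/r)^q\qquad\text{for }x\in D',\ s\in[r,r+\varrho].
\]

Let $t_0,\dots,t_q\in[0,1]$ be the Chebyshev nodes, with Lagrange basis $\ell_0,\dots,\ell_q$. Put
\[
h^j(x)=h(x,\alpha(x)+r+\varrho t_j),\qquad t=\frac{y-\alpha(x)-r}\varrho\in[0,1],\qquad b_j=\frac{h^j-h^0}\varrho\in[-1,1].
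\]
The Lagrange remainder formula gives
\begin{equation}\label{eq:interp}
\Big|h-h^0-\varrho\sum_j\ell_j(t)\,b_j\Big|\le\frac{\varrho^{q+1}(4q/r)^q}{(q+1)!}\le\varrho\,(e/6)^q\le e^\Delta2^{-q}\le\varepsilon.
\end{equation}
We have $|\ell_j|=O(\log q)$ on $[0,1]$. By Markov's inequality and (D2), the function $(t,b)\mapsto\ell_j(t)b$ extends to an $O(q^5)$-DC function $F_j$ on $\R^2$.

The functions $\alpha$ and $h^j$, for all $h$ and $j$, are tame on $D'$ and have gradients at most $C(m)$. Divide them by $C(m)$ and apply the induction hypothesis to all of them at once, with a large power $\Delta'$ of $\Delta$. On each resulting piece, substitute their DC approximations into $h^0+\varrho\sum_jF_j(t,b_j)$.

The arguments of $F_j$ become $(\Delta^{C(m)}/\varrho)$-DC. By (D1), the factor $\varrho$ cancels and the whole expression is $\Delta^{C(m)}$-DC. The factor $\varrho$ also cancels in the substitution error, which is at most $C(m)q^6e^{-\Delta'}\le\varepsilon$. Together with \eqref{eq:interp}, this proves the lemma.
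\end{proof}

For a set $I$ of $m$ indices, let $y_I$ denote the corresponding coordinates of $y\in\R^d$.

\begin{lemma}\label{lem:flat}
Under the hypotheses of Lemma~\ref{lem:cap}, $Z$ splits into polynomially many sets $U$ with the following property. There are a set $I$ of $m$ indices, a matrix $\mathsf A\in[-1,1]^{d\times m}$, and convex $1/(24\Delta^4)$-Lipschitz functions $\Phi_i,\Phi_i'$ on $\R^d$ such that
\[
\phi_i=(\mathsf A\phi_I)_i+\Phi_i(\phi)-\Phi_i'(\phi)\qquad\text{on }U,\quad i=1,\dots,d.
\]
\end{lemma}

\begin{proof}
At each point of the cube, take an $I$ that maximizes $|\det D\phi_I|$. This determinant is nonzero, and by Cramer's rule the entries of $D\phi\,(D\phi_I)^{-1}$ lie in $[-1,1]$. Round them down to the grid $-1+\tau\mathbb Z$, where $\tau\in(0,1)$ is chosen below, and call the result $\mathsf A$. Group the points into classes by $(I,\mathsf A)$.

The classes are determined by the signs of $\Delta^{C(m)}/\tau$ polynomials of degree $O(m\Delta)$ in $m$ variables. So at most $(\Delta/\tau)^{C(m)}$ of them are nonempty. A single class involves only two thresholds for each entry, so its complexity is at most $\Delta^{C(m)}$, \emph{independently of $\tau$}. The interiors of the classes have dense union in the cube.

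Let $O$ be one of these interiors. On $O$, the map $\phi_I$ is a local diffeomorphism and has finite fibers. A cylindrical decomposition of $\{(\phi_I(x),x):x\in O\}\subset\R^{2m}$ gives polynomially many tame $C^1$ inverse branches $\chi:\Omega\to O$, with $\Omega\subset\R^m$ open, whose images have dense union in $O$. On $\Omega$, the functions $y\mapsto\phi_i(\chi(y))-(\mathsf Ay)_i$ have gradient at most $\tau\sqrt m$.

Divide these functions by $\tau\sqrt m$ and apply Lemma~\ref{lem:dc}, with a power $\Delta'\ge2\Delta$ of $\Delta$ that does not depend on $\tau$. Map the pieces back by $\chi$ and take closures. Doing this for all classes and branches covers the cube by $(\Delta/\tau)^{C(m)}$ sets. On each set, $\phi_i-(\mathsf A\phi_I)_i$ is within $\tau\sqrt m\,e^{-2\Delta}$ of a $\tau\Delta^{C(m)}$-DC function of $\phi_I$.

Assign each point of $Z$ to one set containing it. Since $\phi(Z)$ is $e^{-\Delta}$-separated, (D3) represents the remaining error exactly, as a $4\tau\sqrt m\,\Delta$-DC function of $\phi$. The total DC constant is at most $\tau\Delta^{C_1}$, where $C_1$ depends only on $m$. Take $\tau=\Delta^{-C_1-4}/24$.
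\end{proof}

\subsection{Translating the perturbation}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Fix a set $U$ from Lemma~\ref{lem:flat}. For $\|\theta\|\le\Delta$, the vector $\mathsf A^\top\theta\in\R^m$ has norm at most $\sqrt{md}\,\Delta$. Let $\mathcal N$ be a $1/(12\Delta^2)$-net of the ball of that radius. Because the ball lies in $\R^m$, we can take $\mathcal N$ of polynomial size. For $b\in\mathcal N$, define on $U$
\[
F_b=\ip b{\phi_I}-\Delta\sum_i\big(\Phi_i(\phi)+\Phi_i'(\phi)\big)-w.
\]
Let $G_{b,z}$ be the set of $g$ with $\|g\|\le(1+1/d)\epsilon$ for which $z$ maximizes $F_b+\ip g\phi$ over $U$. For fixed $b$ these sets overlap only in null sets, since the points $\phi(z)$ are distinct.

Given $\theta$, choose $b\in\mathcal N$ nearest to $\mathsf A^\top\theta$. On $U$ we have $\ip\theta\phi-w=F_b+\Psi(\phi)$, where
\[
\Psi(y)=\ip{\mathsf A^\top\theta-b}{y_I}+\sum_i\big[(\Delta+\theta_i)\Phi_i(y)+(\Delta-\theta_i)\Phi_i'(y)\big].
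\]
This function is convex, with Lipschitz constant at most $\frac1{12\Delta^2}+\frac{2d\Delta}{24\Delta^4}\le\epsilon/d$.

Let $a$ be a subgradient of $\Psi$ at $\phi(z)$, where $z\in U$. Suppose that $z$ maximizes $F_b+\Psi(\phi)+\ip g\phi$ over $U$. Replacing $\Psi$ by its supporting plane at $\phi(z)$ keeps the value at $z$ and raises no other value. So $z$ also maximizes $F_b+\ip{g+a}\phi$, and $g+a\in G_{b,z}$ if $\|g\|\le\epsilon$. The vector $a$ does not depend on $g$. Therefore $p_\theta(z)\le\mathrm{vol}(G_{b,z})/\mathrm{vol}\{\|g\|\le\epsilon\}$, and
\[
\sum_{z\in U}\sup_{\|\theta\|\le\Delta}p_\theta(z)\le\sum_{b\in\mathcal N}\sum_{z\in U}\frac{\mathrm{vol}(G_{b,z})}{\mathrm{vol}\{\|g\|\le\epsilon\}}\le|\mathcal N|\,(1+1/d)^d\le e\,|\mathcal N|.
\]
Summing over the polynomially many sets $U$ completes the proof.
\end{proof}

\end{document}
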